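\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Entropy Rate for\\ List Reconstruction with List Size Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest intersection of three Hamming balls governs the number of noisy reads needed to reconstruct a codeword up to a list of size two. Vu, Wang and Vu determined its exponential rate for binary balls of radius $\alpha n$ whose centers are at distance at least $\beta n$, where $0<\beta<2/3$, $\alpha\ge\beta/2$ and $\beta n$ is even. We give a short proof of their theorem on this whole range. The upper bound is one application of the subadditivity of entropy, and the lower bound is one product of binomial coefficients. The upper bound applies directly to every admissible triple of centers, so neither an extremal configuration nor a decomposition into spheres is needed.
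\end{abstract}

\section{Introduction}

Write $d(x,y)$ for the Hamming distance on $\{0,1\}^n$, and $B_r(x)$ for the set of words within distance $r$ of $x$. The subject of this paper is
\begin{equation*}
N_r^{(n)}(3,k)=\max_{\substack{x_1,x_2,x_3\in\{0,1\}^n\\ d(x_i,x_j)\ge k,\ i\ne j}}
\left|\bigcap_{i=1}^3B_r(x_i)\right|.
\end{equation*}

This number arises in the list version of Levenshtein's reconstruction problem~\cite{lev}. Suppose that a word from a code of minimum distance $k$ is read repeatedly, with at most $r$ substitutions each time. Then any $N_r^{(n)}(3,k)+1$ distinct reads are consistent with at most two codewords. Yaakobi and Bruck~\cite{yb} studied the same quantity for associative memories, and Junnila, Laihonen and Lehtil\"a~\cite{jll} studied how the list size depends on the number of reads.

For two balls, an exact count appears in~\cite{lev}. When the radius is linear in $n$, Kim, Liu and Tran~\cite{klt} proved exponential decay estimates for the intersection. Kougang-Yombi and H\k{a}z{\l}a~\cite{kh} express the two-ball rate over nonbinary alphabets as an entropy maximum under one linear constraint, of the same kind as the one we use below.

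For three binary balls, Yaakobi and Bruck~\cite{yb} gave an exact formula, and Junnila et al.~\cite{jllp} gave one for any number of balls over any finite alphabet. The closest work to ours is that of Vu, Wang and Vu~\cite{vwv}. For $r=\alpha n$ and even $k=\beta n$, with $0<\beta<2/3$ and $\alpha\ge\beta/2$, their main theorem states that
\begin{equation*}
N_r^{(n)}(3,k)=\exp\bigl((f_3(\alpha,\beta)+o(1))n\bigr),
\end{equation*}
where $f_3$ is recalled in Section~\ref{sec:setup}. They first invoke a monotonicity argument to pass to an equidistant triple of centers. They then split the balls into spheres, which leads to a discrete maximization in four parameters. Two parameters are removed by separate balancing arguments, and the remaining maximum is approximated by a continuous one.

We prove the same theorem without these reductions. We take a uniformly random word in the intersection of an arbitrary admissible triple, and keep only one constraint: its expected average distance to the centers is at most $r$. Subadditivity and concavity of entropy then give $N_r^{(n)}(3,k)\le\exp(nf_3(\alpha,\beta))$, with no error term. The role of the monotonicity argument is played by the fact that $(1+p)/3$ lies between $p$ and $1/2$. A single family of words, each equally far from three equidistant centers, gives the matching lower bound. The exact optimality of the equidistant triple for finite $n$, which is Lemma~1 of~\cite{vwv}, is neither used nor reproved.

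The tools are classical. Our upper bound adapts the entropy estimate for the volume of one ball; see Massey~\cite{massey} and~\cite[Theorem~3.1]{galvin}. Passing from maximum to average distance is standard in list decoding~\cite{gn}, and summing pairwise distances by coordinates is Plotkin's argument~\cite{plotkin}. The product in our lower bound is one term of the block count in~\cite{vwv}.

The proof occupies Sections~\ref{sec:setup} and~\ref{sec:rate}. Section~\ref{sec:eval} is not needed for it. There we evaluate the rate, show that it is strictly below the two-ball rate when $\alpha<1/2$, and treat rounded parameters.

\section{Problem Setup and Symmetric Form of the Rate}\label{sec:setup}

Throughout, $0<\beta<2/3$ and $\alpha\ge\beta/2$. We abbreviate
\begin{equation*}
\tau=\beta/2,\qquad \lambda=1-3\tau>0.
\end{equation*}
Until Section~\ref{sec:round}, the distance $k=\beta n=2t$ is an even integer, so $t=\tau n$ and $n-3t=\lambda n$. The radius $r=\alpha n$ need not be an integer. The canonical centers of~\cite{vwv} are
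\begin{equation*}
a=0^n,\qquad b=1^{2t}0^{n-2t},\qquad c=1^t0^t1^t0^{n-3t}.
\end{equation*}
Put $I_r(a,b,c)=|B_r(a)\cap B_r(b)\cap B_r(c)|$. Any two of these centers are at distance $k$, so $I_r(a,b,c)\le N_r^{(n)}(3,k)$.

Logarithms are natural. The function $H(p)=-p\log p-(1-p)\log(1-p)$ is continuous and concave on $[0,1]$, and $H(p)=H(1-p)$. In particular,
\begin{equation}\label{eq:half}
H(p)\le H(p')\quad\text{if $p'$ lies between $p$ and $1/2$.}
\end{equation}
We use two textbook facts~\cite[Chapters~2 and~11]{ct}. First, if $Y$ is uniform on a nonempty set $S\subseteq\{0,1\}^n$, then subadditivity of entropy gives
\begin{equation}\label{eq:sub}
\log|S|\le\sum_{j=1}^nH\bigl(\Pr[Y_j=1]\bigr).
\end{equation}
Second, as $\ell\to\infty$, uniformly in $p\in[0,1]$,
\begin{equation}\label{eq:binom}
\log\binom{\ell}{\lfloor p\ell\rfloor}=\ell H(p)+o(\ell).
\end{equation}

We now recall the rate function of~\cite{vwv}. For real $\theta,\delta$, set
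\begin{align*}
\rho^\star&=\min\{\alpha,\ \delta+2\theta-\tau\},& p_1&=\frac{\theta}{\tau},\\
p_{23}&=\frac{\rho^\star+2\tau-\delta-2\theta}{2\tau},& p_4&=\frac{\theta+\delta-2\tau}{\lambda}.
\end{align*}
Let $\mathcal D$ be the compact set of pairs $(\theta,\delta)$ with $\delta,\rho^\star\in[0,\alpha]$ and $p_1,p_{23},p_4\in[0,1]$. Then $f_3(\alpha,\beta)=\max_{\mathcal D}\Phi$, where
\begin{equation*}
\Phi(\theta,\delta)=\tau H(p_1)+2\tau H(p_{23})+\lambda H(p_4).
\end{equation*}

It is convenient to rewrite this maximum in a form that treats the three centers alike. Define
\begin{align*}
\Psi(p,q)&=3\tau H(p)+\lambda H(q),\\
\mathcal P&=\{(p,q)\in[0,1]^2:\ \tau(1+p)+\lambda q\le\alpha\}.
\end{align*}
The set $\mathcal P$ is compact and contains $(0,0)$.

\begin{lemma}[Symmetric form]\label{lem:sym}
We have $f_3(\alpha,\beta)=\max_{\mathcal P}\Psi$.
\end{lemma}

\begin{proof}
Given $(p,q)\in\mathcal P$, take $\theta=\tau(1-p)$ and $\delta=\tau(1+p)+\lambda q$. Then $\tau\le\delta\le\alpha$, and so $\rho^\star\in[0,\alpha]$. Substitution gives $p_1=1-p$, $p_4=q$ and
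\begin{equation*}
p_{23}=\min\Bigl\{p+\frac{\alpha-\delta}{2\tau},\ \frac12\Bigr\},
\end{equation*}
which lies between $p$ and $1/2$. Hence $(\theta,\delta)\in\mathcal D$, and $\Phi(\theta,\delta)\ge\Psi(p,q)$ by~\eqref{eq:half}.

Conversely, given $(\theta,\delta)\in\mathcal D$, take $p=(1-p_1+2p_{23})/3$ and $q=p_4$. Then $\tau(1+p)+\lambda q=(\rho^\star+2\delta)/3\le\alpha$. Hence $(p,q)\in\mathcal P$, and $\Psi(p,q)\ge\Phi(\theta,\delta)$ by the symmetry and concavity of $H$.
\end{proof}

\section{Entropy Rate of the Intersection}\label{sec:rate}

\subsection{Upper bound for arbitrary centers}

\begin{lemma}[Entropy bound]\label{lem:upper}
If $x_1,x_2,x_3\in\{0,1\}^n$ have pairwise distances at least $2t$, then $S=\bigcap_{i=1}^3B_r(x_i)$ satisfies $|S|\le\exp(n\max_{\mathcal P}\Psi)$.
\end{lemma}

\begin{proof}
Assume that $S$ is nonempty. Translate the cube by the coordinatewise majority of the centers, so that in each coordinate at most one center has a $1$. Call a coordinate \emph{split} if exactly one does. The three pairwise distances sum to twice the number of split coordinates. We can therefore fix a set $T$ of exactly $3t$ split coordinates.

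Let $Y$ be uniform on $S$, and put
\begin{equation*}
\pi_j=\Pr[Y_j=1],\qquad e_j=\frac13\sum_{i=1}^3\Pr[Y_j\ne x_{i,j}].
\end{equation*}
Then $e_j=(1+\pi_j)/3$ if $j$ is split, and $e_j=\pi_j$ otherwise. In both cases $e_j$ lies between $\pi_j$ and $1/2$, so $H(\pi_j)\le H(e_j)$.

Let $p$ be the mean of $\pi_j$ over $j\in T$, and let $q$ be the mean of $e_j$ over $j\notin T$. Then
\begin{equation*}
t(1+p)+(n-3t)q=\sum_{j=1}^ne_j=\frac13\sum_{i=1}^3\mathbb E\,d(Y,x_i)\le r,
\end{equation*}
so $(p,q)\in\mathcal P$. By~\eqref{eq:sub} and concavity,
\begin{equation*}
\log|S|\le\sum_{j\in T}H(\pi_j)+\sum_{j\notin T}H(e_j)\le n\Psi(p,q).\qedhere
\end{equation*}
\end{proof}

\subsection{Lower bound for canonical centers}

\begin{lemma}[Equidistant words]\label{lem:lower}
For every $(p,q)\in\mathcal P$,
\begin{equation*}
I_r(a,b,c)\ge\binom{t}{\lfloor pt\rfloor}^{3}\binom{n-3t}{\lfloor q(n-3t)\rfloor}.
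\end{equation*}
\end{lemma}

\begin{proof}
Translation by $1^t0^{n-t}$ turns $a,b,c$ into the indicator vectors of three disjoint blocks of length $t$. Consider the words with $u=\lfloor pt\rfloor$ ones in each of these blocks and $v=\lfloor q(n-3t)\rfloor$ ones elsewhere. Their number is the stated product. The distance from such a word to each center is
\begin{equation*}
(t-u)+2u+v\le t(1+p)+(n-3t)q\le r.\qedhere
\end{equation*}
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Three-ball rate; Vu, Wang and Vu~\cite{vwv}]\label{thm:main}
Fix $0<\beta<2/3$ and $\alpha\ge\beta/2$, and let $r=\alpha n$ and $k=\beta n$. As $n\to\infty$ with $k$ an even integer, both $I_r(a,b,c)$ and $N_r^{(n)}(3,k)$ are of the form
\begin{equation*}
\exp\bigl((f_3(\alpha,\beta)+o(1))n\bigr).
\end{equation*}
\end{theorem}

\begin{proof}
Let $(p,q)$ maximize $\Psi$ on $\mathcal P$. By Lemma~\ref{lem:sym}, $\Psi(p,q)=f_3(\alpha,\beta)$. Lemma~\ref{lem:lower} with~\eqref{eq:binom}, and Lemma~\ref{lem:upper}, give
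\begin{align*}
nf_3(\alpha,\beta)-o(n)&\le\log I_r(a,b,c)\\
&\le\log N_r^{(n)}(3,k)\le nf_3(\alpha,\beta).\qedhere
\end{align*}
\end{proof}

\section{Explicit Evaluation and Further Consequences}\label{sec:eval}

\subsection{Evaluating the rate}

At the critical boundary $\alpha=\tau$, the set $\mathcal P$ is the single point $(0,0)$, and $f_3=0$. For $\alpha\ge1/2$, it contains $(1/2,1/2)$, and $f_3=\log2$. For $\tau<\alpha<1/2$, there is a unique $z\in(0,1)$ with
\begin{equation*}
\frac{\tau z}{1+z}+\frac{\lambda z^3}{1+z^3}=\alpha-\tau,
\end{equation*}
because the left side increases continuously from $0$ to $1/2-\tau$. In this case
\begin{multline}\label{eq:explicit}
f_3(\alpha,\beta)=3\tau\log(1+z)+\lambda\log(1+z^3)\\
-3(\alpha-\tau)\log z.
\end{multline}
To see this, note that for $w>0$ the tangent to $H$ at $w/(1+w)$ gives $H(s)\le\log(1+w)-s\log w$. Apply this with $w=z$ to $H(p)$ and with $w=z^3$ to $H(q)$. Since $\tau p+\lambda q\le\alpha-\tau$ on $\mathcal P$, the right side of~\eqref{eq:explicit} bounds $\Psi$ there. Equality holds at $p=z/(1+z)$, $q=z^3/(1+z^3)$.

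\subsection{Comparison with two balls}

For $\tau\le\alpha<1/2$, the two-ball rate is
\begin{equation*}
g_2(\alpha,\beta)=\beta\log2+(1-\beta)H\Bigl(\frac{\alpha-\tau}{1-\beta}\Bigr);
\end{equation*}
see~\cite{kh,vwv}. The strict inequality $f_3<g_2$ was observed numerically in~\cite{vwv}, and we can now prove it on this range. The maximizer $(p,q)$ found above has $p<1/2$. Since $\tau+\lambda=1-\beta$, concavity gives
\begin{align*}
f_3(\alpha,\beta)&=\beta H(p)+\bigl(\tau H(p)+\lambda H(q)\bigr)\\
&<\beta\log2+(1-\beta)H\Bigl(\frac{\tau p+\lambda q}{1-\beta}\Bigr).
\end{align*}
The last expression is $g_2(\alpha,\beta)$, because $\tau p+\lambda q=\alpha-\tau$ at this maximizer.

\subsection{Rounding and odd distances}\label{sec:round}

The formula for $N_r^{(n)}(3,k)$ in Theorem~\ref{thm:main} holds for all integer sequences with $r/n\to\alpha$, $k/n\to\beta\in(0,2/3)$ and $2r\ge k$. So does the formula for $I_r(a,b,c)$ when $k$ is even.

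We first check that $f_3$ is continuous. Let $(\alpha_n,\beta_n)\to(\alpha,\beta)$ within our parameter range, with corresponding $\tau_n,\lambda_n$. Every limit point of the maximizers for $(\alpha_n,\beta_n)$ lies in $\mathcal P$, so $\limsup f_3(\alpha_n,\beta_n)\le f_3(\alpha,\beta)$. For the other direction, let $(p,q)$ be a maximizer for $(\alpha,\beta)$. If it is $(0,0)$, it is feasible for every $(\alpha_n,\beta_n)$. Otherwise it becomes feasible after multiplication by
\begin{equation*}
\min\Bigl\{1,\ \frac{\alpha_n-\tau_n}{\tau_np+\lambda_nq}\Bigr\},
\end{equation*}
which tends to $1$. Hence $\liminf f_3(\alpha_n,\beta_n)\ge f_3(\alpha,\beta)$.

For even $k$, the claim follows by applying Lemmas~\ref{lem:sym}--\ref{lem:lower} with parameters $(r/n,k/n)$, since~\eqref{eq:binom} is uniform in $p$. For odd $k$ we have $2r\ge k+1$, so the even case applies to both ends of
\begin{equation*}
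N_r^{(n)}(3,k+1)\le N_r^{(n)}(3,k)\le N_r^{(n)}(3,k-1).
\end{equation*}

\end{document}
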